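# How Fast Can Barrier Boosting Be? Bounds for Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrier methods solve the margin LP of Boosting with $J$ hypotheses in about $\sqrt J$ Newton steps, and the fastest of them are randomized. We show that every randomized algorithm that uses its linear system solver as a black box needs about $J^{1/3}$ steps, whatever barrier, weights or subsamples it chooses. The proof counts passes over the sample. For this count we determine the dependence on the margin $\gamma$ up to logarithms: it is $\gamma^{-1/2}$. For regression with an $\varepsilon$-tube the corresponding count is $J^{1/4}$.

## 1 Introduction

Rätsch, Warmuth, Mika, Onoda, Lemm and Müller [21] identified Boosting algorithms as barrier methods for a linear program. They derived a regression algorithm with a least squares base learner, and they asked for faster algorithms built on this link. Optimization has since supplied several. With $N$ examples and $J$ hypotheses, path following needs about $\sqrt N$ weighted least squares solves [22], and a randomized reweighting of the barrier lowers this to about $\sqrt J$ [18]. For $\ell_\infty$ regression to constant accuracy, the count went from $N^{1/3}$, by the method of [7], to $J^{1/3}$, again with randomization [15].

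It is natural to ask where this ends (cf. [1]). The lower bounds of [25, 2] concern particular families of interior point methods. Those of [19, 5] concern local oracles for a general convex function. The matrix-vector bounds for games in [17] are for deterministic algorithms without a solver. The randomized matrix-vector bounds of [4, 23] concern linear systems, which one solver call settles. We know of no published result that excludes a randomized method for linear programming with polylogarithmically many solves.

This paper makes two contributions.

(a) We prove that randomized algorithms need about $J^{1/3}$ solves for linear programming, and about $J^{1/4}$ for $\ell_\infty$ regression within a constant factor. This remains true if they may also inspect polynomially many examples and compute anything from them.

(b) We give a Boosting algorithm, based on the exponential barrier, which shows that the underlying bounds on the number of passes are tight. For classification they are tight as a function of the margin, and for regression as a function of the dimension.

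Sections 2 and 3 fix the model. Section 4 proves the main lower bound, Section 5 gives the algorithm, and Section 6 treats regression.

## 2 Boosting and Linear Programming

### 2.1 Margins, Edges and Passes

We use the notation of [21]. The sample is a matrix $U\in[-1,1]^{N\times J}$ with entries $U_{nj}=y_nh_j(\mathbf x_n)$ and rows $U_n$. For $\alpha$ in the probability simplex $\Gamma^J$, the margin is $\rho(\alpha)=\min_nU_n\alpha$. The Margin-LP Problem asks for $\rho^*=\max_{\alpha\in\Gamma^J}\rho(\alpha)$.

An algorithm learns about $U$ in two ways.

- A *pass* returns the margins $U\alpha$ for a chosen $\alpha\in\mathbb R^J$.
- An *edge query* returns the edges $U^\top\mathbf d$ for a chosen $\mathbf d\in\mathbb R^N$. If $\mathbf d$ is a coordinate vector, we say that the algorithm *reads* a row.

All answers are exact. Algorithms are adaptive, randomized and measurable, and computation is free. Bounds on the number of queries are worst-case bounds. The symbol $\tilde O$ hides powers of $\log(NJ/\gamma)$, where $\gamma$ is the promised margin.

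### 2.2 The Main Statement

**Theorem 1.** *For every integer $a\ge1$ there is $c>0$ such that for all large $J$ the following holds with some $N\le J^{a+35}$. Suppose an algorithm makes at most $J^a$ edge queries and, for every $U\in[-1,1]^{N\times J}$ with $\rho^*\ge J^{-2/3}$, returns $\alpha\in\Gamma^J$ with $\rho(\alpha)>0$ with probability at least $1/2$. Then it makes at least*
$$c\,(J/\log J)^{1/3}$$
*passes.*

Edge queries are almost free here. The theorem therefore covers every base learner that is trained on a subsample of moderate size. It also covers methods that solve the LP exactly on subsamples, like Clarkson's [8].

## 3 Barrier Optimization

### 3.1 Problem definition

A Newton step for a barrier $\sum_n\kappa_n(U_n\alpha)$ plus a known convex term, and equally a weighted least squares fit, solves a system
$$B\alpha=\mathbf b,\qquad B=U^\top\operatorname{diag}(\mathbf w)\,U+H_0 .$$
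The algorithm chooses $\mathbf w\ge0$, a matrix $H_0\succeq0$ and a vector $\mathbf b$ in the range of $B$. We put no bound on the weights or on the condition number. Appending a known column to $U$, such as that of the variable $\rho$, changes nothing below.

A solver is *$\delta$-accurate*, for $0<\delta\le1/2$, if its output satisfies
$$\|\alpha-B^+\mathbf b\|_B\le\delta\,\|B^+\mathbf b\|_B .$$
Here $B^+$ is the pseudo-inverse and $\|x\|_B^2=x^\top Bx$.

### 3.2 Newton steps from passes

The next lemma is the repeated halving method of [10]. Appendix A checks that it fits our model.

**Lemma 2 (after [10]).** *Let $N\ge J$, $\mathbf w\ge0$ and $H=U^\top\operatorname{diag}(\mathbf w)U$. With $O(\log^2N)$ passes and an expected number of $O(J\log^2N)$ reads one can compute $\tilde H$ and $\ell_1,\dots,\ell_N$ such that, with probability at least $1-N^{-2}$,*
$$\tfrac12H\preceq\tilde H\preceq\tfrac32H,\qquad U_nH^+U_n^\top\le\ell_n\le9\,U_nH^+U_n^\top .$$

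**Corollary 3.** *Fix $a$ and let $J$ be large. For some $N\le J^{a+38}$ the following holds. Suppose an algorithm makes at most $J^a$ edge queries and, with every $\delta$-accurate solver, solves the problem of Theorem 1 with probability at least $2/3$. Then its total number of passes and solver calls is*
$$\Omega\!\left(\frac{(J/\log J)^{1/3}}{\log^2J+\log(1/\delta)}\right).$$

*Proof.* To simulate a solver call, compute $\tilde H$ and iterate
$$\alpha\leftarrow\alpha+\tfrac12(\tilde H+H_0)^+(\mathbf b-B\alpha),$$
starting from $0$. Each step takes one pass and one edge query, and it contracts the error in $\|\cdot\|_B$ by a factor $2/3$. A call thus costs $O(\log^2N+\log(1/\delta))$ passes.

Take $N$ from Theorem 1 with $a+3$ in place of $a$. If the claimed bound failed, the simulation would use fewer passes than that theorem requires, and at most $J^2$ additional edge queries in expectation. We abort it after $J^{a+3}$ edge queries. An abort or an inaccurate solve has probability $o(1)$, so the simulation succeeds with probability above $1/2$. This is a contradiction. □

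## 4 A Lower Bound for Boosting

The hard sample hides a path $v_1,v_2,\dots$ through the columns. A few examples enforce $\alpha_{v_{t+1}}\gtrsim\alpha_{v_t}$, and they are buried among many noisy examples that enforce nothing. Chains are a standard source of lower bounds in optimization [19] and in communication [20]. The difficulty here is that a pass reports on every example separately, so that passes at random vectors would reveal an unprotected chain at once.

### 4.1 Hiding one example

Let $Q=J^a$ and $M=QJ^{18}$. A *type* is a nondegenerate Gaussian law on $\mathbb R^J$. Given a finite list of types, a *plain pool* consists of $M$ independent rows of each type. A *planted pool* is obtained by adding a fixed *shift* $\theta\in\mathbb R^J$ to one uniformly chosen row. We always require that the covariance $\Sigma$ of every type satisfies
$$\theta^\top\Sigma^{-1}\theta\le J^6. \tag{1}$$
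A subspace $X\subseteq\mathbb R^J$ *sees* a type if $\langle\theta,x\rangle^2>x^\top\Sigma x$ for some $x\in X$.

The next lemma is a truncated second moment argument (cf. [14], and [24] for adaptive products).

**Lemma 4.** *Consider an algorithm that makes a bounded number of passes and at most $Q$ edge queries on a pool. Suppose the span of its pass vectors never sees more than a fraction $J^{-6}$ of the types. Then its transcripts for a plain and for a planted pool have total variation distance at most $8J^{-3}$.*

*Proof.* Put $\eta=J^{-6}$ and fix the coins of the algorithm. We answer each edge query separately for each type, which only gives more information.

After subtracting the mean, the rows of one type form a matrix $G\Sigma^{1/2}$. For a plain pool, $G$ is a standard Gaussian $M\times J$ matrix. Let $P$ project onto the span of the edge vectors used so far, restricted to this type. Let $P'$ project onto $\Sigma^{1/2}X$, where $X$ is the span of the pass vectors. The answers are equivalent to the orthogonal projection
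$$G-(I-P)\,G\,(I-P').$$
From now on $G$ denotes the collection of these matrices over all types, and $\Pi_t$ the corresponding projection after $t$ queries.

Planting in row $i$ adds $\Theta_i=e_i\vartheta^\top$ to the block of its type, where $\vartheta=\Sigma^{-1/2}\theta$. For rows $i,i'$ of the same type,
$$\langle\Pi_t\Theta_i,\Theta_{i'}\rangle=\delta_{ii'}\|P'\vartheta\|^2+P_{ii'}\|(I-P')\vartheta\|^2. \tag{2}$$
For different types this inner product is zero. A type is unseen exactly if $\|P'\vartheta\|\le1$.

All expectations below refer to the plain pool. The first $t$ answers determine $\Pi_{t+1}$. Given these answers, $(\Pi_{t+1}-\Pi_t)G$ is standard Gaussian on the range of $\Pi_{t+1}-\Pi_t$. Hence the likelihood ratio for planting in row $i$ is the martingale
$$L_i(t)=\exp\big(\langle\Pi_t\Theta_i,G\rangle-\tfrac12\|\Pi_t\Theta_i\|^2\big).$$
The same formula for $\Theta_i+\Theta_{i'}$ shows that $L_i(t)L_{i'}(t)\exp(-\langle\Pi_t\Theta_i,\Theta_{i'}\rangle)$ is a martingale too.

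Let $t_i$ be the last time at which the type of $i$ is unseen and $P_{ii}\le J^{-12}$. Once either condition fails it stays false, and the failure is known one step ahead. So $t_i$ is a stopping time. Put $\tilde L_i=L_i(t_i)$ and $t'=\min(t_i,t_{i'})$. Optional stopping, together with (1), (2) and $|P_{ii'}|^2\le P_{ii}P_{i'i'}$, gives
$$\mathbf E\tilde L_i=1,\qquad \mathbf E\tilde L_i\tilde L_{i'}=\mathbf E\,L_i(t')L_{i'}(t')\le\exp(\delta_{ii'}+\eta).$$
The average of the $\tilde L_i$ therefore has variance at most $e^2/M+e^\eta-1\le10\eta$.

Let $A_i$ be the event that $t_i$ precedes the end of the run. Since $\operatorname{tr}P\le Q$ for each type, $A_i$ holds for at most a fraction $\eta+QJ^{12}/M=2\eta$ of the rows. The likelihood ratio $\bar L$ of the whole transcript is at least the average of $\tilde L_i(1-1_{A_i})$. By the Cauchy–Schwarz inequality, the total variation distance is
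$$\mathbf E(1-\bar L)_+\le\sqrt{10\eta}+\sqrt{2e^2\eta}\le8\sqrt\eta .\qquad\square$$

### 4.2 Hiding a path

Suppose we are given a list of types and a shift $\theta_{vw}$ for every ordered pair $(v,w)$ of distinct columns. Let $v_1=1$, and let $v_2,\dots,v_J$ be a uniformly random ordering of the other columns. The pairs $(v_t,v_{t+1})$ are called *links*. A *path sample* contains $J$ independent pools for every pair. They are planted if the pair is a link, and plain otherwise.

An *exposure rule of order $K$* assigns a set $E(X)$ of columns to each subspace $X$ of dimension at most $K$, such that

1. $E(\{0\})=\emptyset$, and $E(X)$ grows with $X$;
2. $|E(X)|\le J/16$;
3. if $v,w\notin E(X)$, then $X$ sees at most a fraction $J^{-6}$ of the types of $(v,w)$.

**Proposition 5.** *Let $J\ge24$, and suppose an exposure rule of order $K$ exists. Consider an algorithm that makes $k\le K$ passes and at most $Q$ edge queries on a path sample, and then outputs at most $J/16$ columns. Its output contains all of $v_1,\dots,v_L$ with probability at most*
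$$\frac{6k+7}{L}+\frac8J .$$

*Proof.* Fix the path for the moment. The pools are then independent, so the answers can be generated lazily. Each pool draws its share of the next answer from its conditional law given its own earlier shares.

Call a pair *exposed* once one of its members lies in $E(X)$. Here $X$ is spanned by the pass vectors so far, including the one being answered. In the *ideal* game a pool uses the conditional law of a plain pool until its pair is exposed, and its true conditional law afterwards. Both are defined, since the plain and planted laws are equivalent.

We go from the real game to the ideal game by switching the planted pools one at a time. There are fewer than $J^2$ of them. Two consecutive games follow the same rule once the pair of the switched pool is exposed. Their distance is therefore that of the games stopped just before this moment. By Lemma 4, with the rest of the game acting as the algorithm, it is at most $8J^{-3}$. So the real and ideal games have distance at most $8/J$.

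The ideal game can be run without knowing the path, by asking for the predecessor and successor of chosen columns. Before each pass we ask about the columns of $E(X)$, and at the end we ask about the output. This takes $k+1$ rounds and involves at most $J/8$ columns. We also reveal $v_J$ for free.

The known links divide the path into segments. If the output contains $v_1,\dots,v_L$, then the first segment finally has at least $L$ columns. We show that it gains at most 6 columns per round in expectation.

At most $J/4$ links are ever known. At the start of a round there are thus $s\ge3J/4-2$ segments besides the first and the last, and their order is uniformly random. Mark those that contain a column asked about in this round. At most $J/8$ are marked.

Suppose a given segment stands in position $p$ of this order. It can join the first segment only if each of the $\lfloor(p-1)/2\rfloor$ pairs of positions $(1,2),(3,4),\dots$ before it contains a marked segment. Hence it joins with probability at most
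$$\frac1s\sum_{p\ge1}\Big(\frac{2\cdot J/8}{s-1}\Big)^{\lfloor(p-1)/2\rfloor}\le\frac4s .$$
The last segment cannot join, because some link stays unknown. The expected gain is at most $4J/s\le6$. The final expected length is at most $1+6(k+1)$, and Markov's inequality finishes the proof. □

### 4.3 One-sided noise

The noise has to hide the shifts without weakening the constraints that they impose. Symmetric noise forces a large slack into every row, and leads only to the exponent $1/4$ of Section 6. To reach $1/3$ we use sparse nonnegative noise. Put
$$R=\lceil8(a+37)\log J\rceil,\qquad K=\Big\lfloor\Big(\frac{J}{1152R}\Big)^{1/3}\Big\rfloor,\qquad m=64KR,\qquad\mu^2=\frac R4 .$$
Then $18mK^2\le J$, and $m\le\sqrt J$ for large $J$. A *support* is a sequence $z=(z_1,\dots,z_m)$ of columns. We say that $z$ *covers* the column $v$ on the subspace $X$ if
$$x_v^2\le\mu^{-2}\sum_{r=1}^m x_{z_r}^2\qquad\text{for all }x\in X. \tag{3}$$

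**Lemma 6.** *For large $J$ there are a list $\mathcal Z$ of $J^{14}$ supports and sets $E(X)$, for $\dim X\le K$, that satisfy conditions 1 and 2 and the following.*

*(i) If $v\notin E(X)$, then all but a fraction $J^{-6}$ of the supports in $\mathcal Z$ cover $v$ on $X$.*

*(ii) Every column occurs at most 40 times in each support, and at most $2m/J$ times on average over $\mathcal Z$.*

*Proof.* A *piece* is a sequence of $64K$ independent uniform columns. Say that $v$ *dominates* a piece if, for some $x\in X$, the value $x_v^2$ exceeds the sum of $x_u^2$ over the piece. Let $E(X)$ consist of the columns that dominate a random piece with probability above $1/2$. Condition 1 is clear.

For any sequence of $64K+1$ columns, restricting $X$ to these positions gives a subspace of dimension at most $K$. If one position dominates the others, its diagonal entry in the projection onto this subspace exceeds $1/2$. So at most $2K$ positions do. By exchangeability, a uniform column dominates an independent piece with probability at most $1/32$. Markov's inequality gives condition 2.

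A uniformly random support consists of $R$ independent pieces. Let $v\notin E(X)$. By Hoeffding's inequality, at least $R/4$ of the pieces are not dominated by $v$, except with probability $e^{-R/8}\le J^{-6}/2$. Summing over these pieces gives (3).

Now draw $n=J^{14}$ independent supports. We need the last estimate to hold for their empirical distribution, for all $X$ and $v$ at once. Write $X$ as the column space of a $J\times K$ matrix with rows $b_u^\top$. Then (3) says that
$$\mu^{-2}\sum_rb_{z_r}b_{z_r}^\top-b_vb_v^\top\succeq0 .$$
This is decided by the signs of the $K$ coefficients of the characteristic polynomial. They are polynomials of degree at most $2K$ in $JK$ variables.

By Warren's theorem (see [13]), $s$ polynomials of degree at most $D$ in $\ell\le s$ variables have at most $(8eDs/\ell)^\ell$ sign patterns. So the events (3) produce at most $J(2n)^{JK}$ patterns on any $2n$ supports. By the Vapnik–Chervonenkis inequality [3, Thm. 4.3], the probability that some empirical frequency is off by $J^{-6}/2$ or more is at most
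$$4J(2n)^{JK}\exp(-nJ^{-12}/32)=o(1).$$
This gives (i).

Some column occurs 41 times in some support with probability at most $nJ(m/J)^{41}=o(1)$. The bound on the averages holds with probability $1-o(1)$ by Chernoff's inequality. Hence a list with all the properties exists. □

### 4.4 The hard sample

*Proof of Theorem 1.* For a pair $(v,w)$ and a support $z\in\mathcal Z$, take the type of the random row
$$e_w+\frac2K\,e_1+\sum_{r=1}^m\Big(1+\frac{g_r}{\mu}\Big)e_{z_r}+J^{-3}g',$$
where $g\in\mathbb R^m$ and $g'\in\mathbb R^J$ are independent standard Gaussian vectors. The shift is $\theta_{vw}=-e_v$.

The last term of the row ensures (1). If $z$ covers $v$ on $X$, then $X$ does not see this type. Thus Lemma 6 provides an exposure rule of order $K$. To the path sample we add the single known row $e_1-\mathbf 1/(2K)$. The number of rows is $N\le J^{a+35}$.

With probability $1-o(1)$ the following two events hold.

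(A) All Gaussian variables are at most $\mu$ in absolute value. Indeed, the failure probability is at most $4J^{a+36}e^{-R/8}\le4/J$.

(B) For every link, each column occurs at most $4m$ times in total in the supports of its $J$ shifted rows. These supports are independent and uniform on $\mathcal Z$. By Lemma 6(ii) and Chernoff's inequality, the failure probability is at most $J^2e^{-m/60}$.

Assume both. The coefficients $1+g_r/\mu$ lie in $[0,2]$, the entries of $J^{-3}g'$ are at most $J^{-2}$ in absolute value, and all entries of the sample lie in $[-100,100]$. Let $U$ be the sample divided by 100. We compute with the unscaled rows.

*The sample has a large margin.* Put
$$\alpha^*_{v_t}=\max\{0,\;1-(t-1)/K\}. \tag{4}$$
Then $\alpha^*_1=1$ and $\|\alpha^*\|_1\le K$. The known row has value at least $1/2$. Every other row has value at least $2/K-1/K-KJ^{-2}\ge1/(2K)$. After normalization we get $\rho^*\ge1/(200K^2)\ge J^{-2/3}$.

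*A positive margin reveals the path.* Let $\alpha\in\Gamma^J$ have $\rho(\alpha)>0$. The known row gives $\alpha_1>1/(2K)$. Averaging the $J$ shifted rows of a link and using (A) and (B), we find
$$0<\alpha_{v_{t+1}}-\alpha_{v_t}+\frac2K\alpha_1+\frac{9m}J .$$
Since $9m/J\le1/(2K^2)<\alpha_1/K$, it follows that $\alpha_{v_{t+1}}>\alpha_{v_t}-3\alpha_1/K$. Therefore
$$\alpha_{v_t}\ge\frac{\alpha_1}2>\frac1{4K}\qquad\text{for }t\le L=\lceil K/6\rceil .$$
The set $\{v:\alpha_v>1/(4K)\}$ thus contains $v_1,\dots,v_L$, and it has fewer than $4K\le J/16$ elements.

By Proposition 5, an algorithm with $k\le K/100$ passes finds such an $\alpha$ with probability at most $0.36+o(1)$. The sample satisfies the promise with probability $1-o(1)$, so the algorithm of the theorem succeeds with probability at least $1/2-o(1)$. Hence $k>K/100$. □

## 5 A Barrier Algorithm

Suppose $\rho^*\ge\gamma>0$ and $N\ge2$. AdaBoost finds a positive margin with $\tilde O(\gamma^{-2})$ passes [12]. If passes and edge queries are counted alike, the deterministic complexity is $\tilde\Theta(\gamma^{-2/3})$ [16, 17]. We now show that $\tilde O(\gamma^{-1/2})$ passes suffice when rows may be read. At $\gamma=J^{-2/3}$ this matches Theorem 1.

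### 5.1 The underlying Optimization Problem

Let $\Psi(\alpha)$ be the relative entropy of $\alpha$ to the uniform vector, and put $\Lambda=1+\log J$, so that $0\le\Psi<\Lambda$. We keep a growing set $S$ of rows that have been read, and the iterate
$$\alpha=\operatorname{argmin}\{\Psi(\alpha'):\ \alpha'\in\Gamma^J,\ U_n\alpha'\ge\gamma\text{ for all }n\in S\}. \tag{5}$$
This is the update of TotalBoost [27] with examples and hypotheses exchanged. If $\alpha'$ is a later iterate than $\alpha$, the Pythagorean inequality [11] gives
$$\|\sqrt{\alpha'}-\sqrt\alpha\|_2^2\le\mathrm{KL}(\alpha'\|\alpha)\le\Psi(\alpha')-\Psi(\alpha). \tag{6}$$

Let $\xi_n(\alpha)=\max\{0,\gamma-U_n\alpha\}$, and call row $n$ a *violator* if $\xi_n(\alpha)>\gamma/4$. Adding a violator to $S$ moves $\alpha$ by at least $\gamma/4$ in the $\ell_1$-norm. By Pinsker's inequality and (6), this happens at most $32\Lambda/\gamma^2$ times.

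Badly violated rows are found by sampling from the weights of the exponential barrier,
$$\pi_\alpha(n)\propto\exp(-U_n\alpha/\beta).$$
With $\lambda=\log(2NJ/\gamma)$ and a large absolute constant $C$, our parameters are
$$p=\lceil\tfrac12\log_2(1/\gamma)\rceil,\qquad\beta=(2p+3)\Lambda2^{-p},\qquad\omega=\gamma/4+\beta\log N,$$
$$T=\lceil12\,\omega\gamma^{-1}\log N\rceil,\qquad q=\lceil C\lambda\omega/\gamma\rceil .$$
Note that $\beta\ge\gamma$, and that $T$ and $q$ are $\tilde O(\gamma^{-1/2})$.

**Algorithm 1** The Sketch-Boost algorithm

1. Set $S=\emptyset$ and let $\alpha$ be uniform.
2. For $t=1,\dots,T$:
   - Set $d_n\propto\exp\big(\sum_{s<t}\xi_n(\alpha^s)/(2\omega)\big)$.
   - *Test:* draw $q$ rows from $\mathbf d$ and $q$ rows from $\pi_\alpha$, and read them. If one is a violator, add it to $S$, recompute (5) and repeat the test.
   - Set $\alpha^t=\alpha$ and compute $U\alpha^t$ by a pass.
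3. Return the average of $\alpha^1,\dots,\alpha^T$.

### 5.2 How to Sample with Few Passes

We cannot afford a pass for every iterate. As in [6], we estimate the margins from random sketches and correct the estimates by rejection sampling. The decomposition below allows the sketches to be reused.

For $l=0,\dots,p$, let $\alpha^{(l)}$ be the first iterate that had the current value of $\lfloor2^l\Psi/\Lambda\rfloor$. Put
$$f_0=\sqrt{\alpha^{(0)}},\qquad f_l=\sqrt{\alpha^{(l)}}-\sqrt{\alpha^{(l-1)}},\qquad f=\sqrt\alpha-\sqrt{\alpha^{(p)}} .$$
By (6) we have $\|f_l\|^2\le2^{1-l}\Lambda$ and $\|f\|^2\le2^{-p}\Lambda$. The vector $f_l$ takes at most $2^l$ values during the run. With $\circ$ denoting the entrywise product,
$$U_n\alpha=U_n\alpha^{(p)}+2\sum_{l=0}^pU_n(f_l\circ f)+U_n(f\circ f). \tag{7}$$

We compute the first term exactly, with one pass for each value of $\alpha^{(p)}$. We drop the last term, which is at most $2^{-p}\Lambda$ in absolute value. For each new value of $f_l$ we draw $s_l=\lceil C\lambda2^{p-l}\rceil$ standard Gaussian vectors $g_i$ and make a pass at each $f_l\circ g_i$. We then estimate $U_n(f_l\circ f)$ by
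$$\frac1{s_l}\sum_{i=1}^{s_l}U_n(f_l\circ g_i)\,\langle g_i,f\rangle .$$
Let $\hat m_n$ be the resulting estimate of (7). Over the whole run these estimates take $O((p+1)2^p\lambda)$ passes.

For fixed vectors $u,f$ and $0<\tau\le1$, Bernstein's inequality gives
$$\Pr\Big[\Big|\tfrac1s\textstyle\sum_{i\le s}\langle u,g_i\rangle\langle g_i,f\rangle-\langle u,f\rangle\Big|>\tau\|u\|\|f\|\Big]\le2e^{-c's\tau^2},$$
with an absolute constant $c'>0$. Apply it with $u=U_n^\top\circ f_l$ and $\tau^2=2^{l-p-1}$. If the iterates are independent of the Gaussian vectors, each level contributes an error of at most $2\cdot2^{-p}\Lambda$ to (7), except with probability $2e^{-c'C\lambda/2}$. In that case
$$|\hat m_n-U_n\alpha|\le\beta. \tag{8}$$

To draw from $\pi_\alpha$, propose $n$ with probability proportional to $\exp(-\hat m_n/\beta)$. Read this row and accept it with probability $\min\{1,\exp((\hat m_n-U_n\alpha)/\beta-1)\}$. If (8) holds for all $n$, then a proposal is accepted with probability at least $e^{-2}$, and the accepted row has exactly the law $\pi_\alpha$.

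### 5.3 Convergence

**Theorem 7.** *Suppose $\rho^*\ge\gamma$. With probability at least $9/10$, Sketch-Boost returns a vector of margin at least $\gamma/6$ after $\tilde O(\gamma^{-1/2})$ passes and $\tilde O(\gamma^{-5/2})$ reads.*

*Proof.* Consider first an ideal run with exact draws from $\pi_\alpha$. It makes at most $T+32\Lambda/\gamma^2=e^{O(\lambda)}$ tests. We claim that with probability at least $0.99$ every round ends with
$$\max_n\xi_n(\alpha^t)\le\omega\qquad\text{and}\qquad\mathbf d(\text{violators})\le\gamma/(4\omega). \tag{9}$$
If the first inequality fails, then a single violator has more weight under $\pi_\alpha$ than all non-violators together. A draw from $\pi_\alpha$ is then a violator with probability at least $1/2\ge\gamma/(4\omega)$. So if either inequality fails, the test ends the round with probability at most $e^{-C\lambda/4}$. A union bound proves the claim.

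From (9) we get $\sum_nd_n\xi_n(\alpha^t)\le\gamma/2$. Since $e^x\le1+\frac43x$ on $[0,\frac12]$, the barrier
$$\sum_n\exp\Big(\sum_{s\le t}\xi_n(\alpha^s)/(2\omega)\Big)$$
grows by a factor of at most $\exp(\gamma/(3\omega))$ per round. It starts at $N$. Hence, for every $n$,
$$\frac1T\sum_{t=1}^T\xi_n(\alpha^t)\le\frac{2\gamma}3+\frac{2\omega\log N}T\le\frac{5\gamma}6 ,$$
and the output has margin at least $\gamma/6$.

The ideal run does not depend on the Gaussian vectors. By a union bound over rows, levels and iterates, (8) holds all along it with probability at least $0.99$. The real run can be coupled with the ideal run so that the two agree as long as (8) holds.

Until then, each draw costs at most $e^2$ reads in expectation, and there are at most $2q(T+32\Lambda/\gamma^2)=\tilde O(\gamma^{-5/2})$ draws. Markov's inequality bounds the number of reads with probability $0.99$. The number of passes is $T+O((p+1)2^p\lambda)=\tilde O(\gamma^{-1/2})$. □

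## 6 Boosting for Regression

### 6.1 Problem definition

Now let $U_{nj}=h_j(\mathbf x_n)$ be arbitrary real numbers, with $N>J$, and let the labels $\mathbf y$ and a tube size $\varepsilon>0$ be known. We are promised that some $\alpha^*$ has zero $\varepsilon$-insensitive loss, that is, $\|U\alpha^*-\mathbf y\|_\infty\le\varepsilon$. An *$F$-fit* is a vector $\alpha\in\mathbb R^J$ with $\|U\alpha-\mathbf y\|_\infty\le F\varepsilon$.

**Theorem 8.** *(i) Fix $F\ge1$ and an integer $a\ge1$. For large $J$ and some $N\le J^{a+21}$, every algorithm that makes at most $J^a$ edge queries and finds an $F$-fit with probability at least $1/2$ needs $\Omega((J/\log J)^{1/4})$ passes.*

*(ii) A 2-fit can be found with probability at least $2/3$ using $\tilde O(J^{1/4})$ passes and $\tilde O(J^{5/4})$ reads.*

The proof of Corollary 3 applies without change. So (i) also bounds the total number of passes and solver calls from below, with the loss of a factor $\log^2J+\log(1/\delta)$.

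### 6.2 The lower bound

*Proof of (i).* We use a path sample with one type, so that $N\le J^{a+21}$. Put
$$K=\Big\lfloor\Big(\frac J{128\log(NJ)}\Big)^{1/4}\Big\rfloor,\qquad\sigma^2=\frac{64K}J,\qquad\varepsilon=\frac2K .$$
The type is $\mathcal N(0,\sigma^2I)$, the shifts are $\theta_{vw}=e_w-e_v$, and these rows have label 0. We add the row $e_1$ with label 1.

Condition (1) holds. Let $P_X$ project onto $X$. The sets $E(X)=\{v:\|P_Xe_v\|>\sigma/2\}$ form an exposure rule of order $K$. Indeed, $\operatorname{tr}P_X\le K$ gives condition 2, and the triangle inequality gives condition 3.

The vector (4) has $\|\alpha^*\|_2^2\le K$ and is independent of the noise. With probability at least $1-2/J$, the noise contributes at most $1/K$ to each of its residuals. The shifts contribute at most $1/K$, so the promise holds.

With probability $1-o(1)$ two more facts hold. The first pool of the pair $(2,1)$, which is plain, has smallest singular value at least $\sigma\sqrt M/2$. And for every link, the average noise of its $J$ shifted rows has norm at most $2\sigma$.

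Let $\alpha$ be an $F$-fit. The first fact gives $\sigma\|\alpha\|_2\le2F\varepsilon$. The second then gives $|\alpha_{v_{t+1}}-\alpha_{v_t}|\le5F\varepsilon$. Since $\alpha_1\ge1-F\varepsilon$, we get $\alpha_{v_t}\ge1/2$ for $t\le L=\lfloor K/(20F)\rfloor$. At most $4\|\alpha\|_2^2\le F^2J/K^3\le J/16$ coordinates are that large. Proposition 5 now shows that $k=\Omega(L)$. □

### 6.3 Reduction to the Margin-LP

*Proof of (ii).* We may assume that $N$ is large, since otherwise we read all rows. Scale so that $\varepsilon=1$, and put $\mathbf a_n=(U_n,-y_n)^\top$ and $H(\mathbf w)=\sum_nw_n\mathbf a_n\mathbf a_n^\top$.

We first choose a norm by the iteration of [9]. Start from $w^1_n=1/N$. For $t=1,\dots,r=\lceil\log 9N\rceil$, apply Lemma 2 to $H(\mathbf w^t)$, obtaining $\tilde H^t$ and $\ell^t_n$, and set $w_n^{t+1}=w_n^t\ell_n^t$.

The leverage scores $w_n\mathbf a_n^\top H(\mathbf w)^+\mathbf a_n$ are at most 1 and have sum at most $J+1$. So $w^t_n\le9$ and $\sum_nw_n^t\le9(J+1)$. In particular $\prod_{t\le r}\ell_n^t\le9N$, and for each $n$ some $\ell_n^t$ is at most $e$. With $H=2e\sum_t\tilde H^t$ it follows that
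$$|\langle\mathbf a_n,x\rangle|\le\|x\|_H\ \text{ for all }n,x,\qquad\|(\alpha^*,1)\|_H^2\le D^2:=27er(J+1).$$

Let $\alpha_0$ minimize $\|(\alpha,1)\|_H$, and compute $\mathbf r=U\alpha_0-\mathbf y$ by one pass. Let $H_1$ be the leading $J\times J$ block of $H$. Then $\|\mathbf r\|_\infty\le D$ and $\|\alpha^*-\alpha_0\|_{H_1}\le D$. Also, each $U_n^\top$ lies in the range of $H_1$ and satisfies $U_nH_1^+U_n^\top\le1$.

Draw a uniformly random orthogonal matrix $O$ and put
$$W=\sqrt J\,D\,(H_1^+)^{1/2}\,[O,\,-O].$$
With probability at least $1-1/N$, all entries of $UW$ are $O(D\sqrt{\log N})$. Since $\|O^\top H_1^{1/2}(\alpha^*-\alpha_0)\|_1\le\sqrt J\,D$, there is $\zeta^*\in\Gamma^{2J}$ with $UW\zeta^*=U(\alpha^*-\alpha_0)$.

Consider the matrix with the $2N$ rows of $2\cdot\mathbf 1\mathbf 1^\top\pm(\mathbf r\mathbf 1^\top+UW)$. The vector $\zeta^*$ has margin at least 1, and any $\zeta\in\Gamma^{2J}$ of positive margin gives the 2-fit $\alpha_0+W\zeta$. A pass or a read for this matrix costs one pass or one read for $U$. After scaling its entries into $[-1,1]$, Theorem 7 applies with $1/\gamma=O(\sqrt J\log N)$. The reads of Lemma 2 are bounded by Markov's inequality. □

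## 7 Conclusion

The barrier view of Boosting leads to faster algorithms, and we have shown that the gain is limited even with randomization. For a solver of inverse polynomial accuracy, and up to logarithms, the number of steps for linear programming lies between $J^{1/3}$ and $J^{1/2}$. For tube regression within a constant factor it lies between $J^{1/4}$ and $J^{1/3}$. When passes are counted and rows may be read, the answers are $\tilde\Theta(\gamma^{-1/2})$ for margin $\gamma$ and $\tilde\Theta(J^{1/4})$ for regression.

We have not closed the two gaps for the number of solves. Theorem 8(ii) shows that the second one cannot be closed from below by an argument that allows as many reads as ours. Sketch-Boost saves passes, and we make no claim about its running time. Our lower bounds for solvers assume finite accuracy, and our hard samples have many more examples than hypotheses. Exact solves and nearly square samples are left open.

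## A Proof of Lemma 2

Put $\mathbf b_n=\sqrt{w_n}\,U_n^\top$. Let $S_0=\{1,\dots,N\}$, and let $S_{l+1}$ keep each element of $S_l$ independently with probability $1/2$. Put $H_l=\sum_{n\in S_l}\mathbf b_n\mathbf b_n^\top$. At level $\lceil\log_2N\rceil$ the expected size of $S_l$ is at most 1, and we read these rows. We then work down to level 0, maintaining $\frac12H_l\preceq\tilde H_l\preceq\frac32H_l$.

For $n\in S_l$ let $\tau_n=\min\{1,\mathbf b_n^\top H_{l+1}^+\mathbf b_n\}$, and let $\tau_n=1$ if $\mathbf b_n$ is outside the range of $H_{l+1}$. Since $H_l\succeq H_{l+1}$, these numbers bound the leverage scores within $S_l$ from above.

Let $\tau'_n$ be the leverage score of $n$ within $S_{l+1}\cup\{n\}$. Then $\tau_n\le2\tau'_n$. Given $S_l$, the score $\tau_n'$ is independent of the event $n\in S_{l+1}$. Hence
$$\mathbf E\sum_{n\in S_l}\tau_n\le4\,\mathbf E\sum_{n\in S_{l+1}}\tau'_n\le4J .$$

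One pass at a Gaussian vector in the kernel of $\tilde H_{l+1}$ almost surely identifies the rows outside its range. Another $O(\log N)$ passes, at vectors $(\tilde H_{l+1}^+)^{1/2}g$ with standard Gaussian $g$, estimate all $\mathbf b_n^\top\tilde H_{l+1}^+\mathbf b_n$ with relative error $1/2$, except with probability $N^{-4}$. This gives numbers $\hat\tau_n\in[\tau_n,9\tau_n]$.

Read each row of $S_l$ independently with probability $p_n=\min\{1,C\hat\tau_n\log N\}$. Let $\tilde H_l$ be the sum of $\mathbf b_n\mathbf b_n^\top/p_n$ over the rows read. By the matrix Chernoff inequality [26], $\frac12H_l\preceq\tilde H_l\preceq\frac32H_l$ except with probability $N^{-4}$.

Each level takes $O(\log N)$ passes and $O(J\log N)$ reads in expectation. At level 0, one more sketch gives the numbers $\ell_n$. □
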